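# The Price of Monotonicity for Safe Linear Overestimators of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secant of a convex function can only improve when the variable bounds shrink, but safely rounded secants lack this property. This paper studies what it costs to restore it. We consider a univariate $C^2$ function with positive second derivative on a compact interval. It is overestimated by the minimum of at most $K$ linear functions that have $p$-bit floating-point coefficients and depend only on the current bounds. With one estimator, monotonicity costs half of the precision: the best possible excess over the exact secant has order $2^{-p/2}$. With $K=2k$ estimators and $k$ fixed, it costs $p/(2^{k+1}-1)+O(1)$ bits, if any fixed fraction of the intervals may be disregarded. In the worst case, the number of lost bits is determined within a factor of two, up to logarithmic terms, by the Fibonacci numbers. In particular, $2\log_\varphi p+O(\log\log p)$ estimators, where $\varphi$ is the golden ratio, are necessary and sufficient to keep the excess below $p^2 2^{-p}$ on every interval.

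## 1 Introduction

Branch and bound solvers for global optimization replace nonlinear terms by linear inequalities. A rigorous solver must store the coefficients of these inequalities as floating-point numbers without cutting off a feasible point. Michel et al. [10] obtained such *safe* estimators for quadratic terms. Borradaile and Van Hentenryck [3] gave two classes of safe estimators for arbitrary functions and compared their tightness (see also [7]). Together with safe bounds for linear programs [12], these estimators make the bounding step rigorous.

Exact relaxations usually have a further property: smaller bounds give a smaller relaxation. In interval arithmetic, this *inclusion monotonicity* survives outward rounding [11]. It has also been studied for McCormick relaxations in exact arithmetic [14]. In constraint propagation, it is the standard hypothesis that makes the fixpoint independent of the order of the reductions [1, 2, 13].

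The estimators of [3] are not monotone, even for $x^2$. It is therefore natural to ask whether safe estimators can be monotone, and how tight they can then be. To our knowledge, this question has not been considered. The choice of machine coefficients for a single approximation has been treated as a lattice point problem [4], whereas monotonicity couples the choices for all intervals. The closest analogue that we know is in digital geometry, where mutually consistent digital segments must deviate logarithmically from true segments [5, 6].

We answer the question for secants of univariate $C^2$ functions with positive second derivative. The estimators may depend only on the current bounds, and no variables may be added. Write $u=2^{-p}$. Without monotonicity, one estimator stays within $O(u)$ of the secant, so we regard an excess of $2^ju$ as a loss of $j$ bits. The paper makes three contributions.

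1. With one monotone estimator, the optimal excess is $\Theta(\sqrt u)$. The lower bound holds on all but any fixed fraction of the intervals. The worst-case result extends to separable functions of a fixed number of variables.
2. With $2k$ estimators and $k$ fixed, the optimal excess on all but a fixed fraction of the intervals is $\Theta(u^{1-1/d_k})$, where $d_k=2^{k+1}-1$.
3. With $2k$ estimators, the optimal worst-case loss lies between $p/(2f_k)$ and $p/f_k$ bits, up to $O(\log(kp))$. Here $f_k=F_{k+3}-1$, and $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

Thus no fixed number of estimators gives both monotonicity and working precision, while logarithmically many come close. For small sizes, the losses are as follows, up to $O(1)$ bits.

| Estimators | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Most intervals | $p/2$ | $p/3$ | $p/7$ | $p/15$ | $p/31$ |
| Worst case, at least | $p/2$ | $p/3$ | $p/7$ | $p/14$ | $p/24$ |
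| Worst case, at most | $p/2$ | $p/2$ | $p/4$ | $p/7$ | $p/12$ |

Section 2 states the problem and Section 3 solves it for one estimator. Section 4 constructs schemes with several estimators, and Section 5 proves the corresponding lower bounds. Section 6 treats separable functions.

## 2 Definitions and Problem Statement

Throughout, $D=[\alpha,\beta]$ and $g\in C^2(D)$ satisfies $g''>0$. We extend $g$ to $\mathbb R$ so that $0<\gamma\le g''\le\Gamma$. Underestimators of concave functions are obtained by negation. The floating-point system is
$$\mathcal F=\{M2^e: M,e\in\mathbb Z,\ |M|<2^p\}.$$

**Definition 1 (Safe Linear Overestimators [3]).** *A linear function $mx+b$ is a safe overestimator of $g$ on $I$ if $m,b\in\mathcal F$ and $mx+b\ge g(x)$ for all $x\in I$.*

**Definition 2 (Monotone Schemes).** *A scheme of size $K$ assigns to each $I=[l,r]\subseteq D$ with $l<r$, measurably in $(l,r)$, a nonempty set of at most $K$ safe overestimators on $I$. Their minimum is denoted by $U_I$. The scheme is monotone if $I\subseteq I'$ implies $U_I\le U_{I'}$ on $I$.*

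Monotonicity says that the relaxations $\{(x,y):x\in I,\ y\le U_I(x)\}$ are nested. Let $S_I$ be the secant of $g$ on $I$. Every linear overestimator lies above $S_I$ on $I$, so the secant is the natural benchmark.

**Definition 3 (Excess).** *The excess of a scheme on $I$ is $\operatorname{exc}(I)=\max_I\,(U_I-S_I)$.*

Since $U_I-S_I$ is concave and nonnegative on $I$, its mean lies between $\operatorname{exc}(I)/2$ and $\operatorname{exc}(I)$. The excess is therefore equivalent to the integral error of [3], after subtracting the error of the secant and dividing by $|I|$.

**Notations.** Positive constants $c,C$ may change from line to line. They depend on $g$, $D$ and any other data declared fixed, but never on $p$. A *fraction of the intervals* refers to normalized area in the triangle $\alpha\le l<r\le\beta$. The brackets $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ round to integers.

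The slope of $S_{[l,r]}$ is $m(l,r)=\int_0^1g'(l+s(r-l))\,ds$. Hence
$$\frac\gamma2\le \frac{\partial m}{\partial l},\frac{\partial m}{\partial r}\le\frac\Gamma2,\qquad S_{[l,r']}(x)-S_{[l,r]}(x)=\big(m(l,r')-m(l,r)\big)(x-l),\tag{1}$$
and a symmetric identity holds when $l$ moves. If $I\subseteq I'$ and corresponding endpoints differ by at most $h$, it follows that
$$0\le S_{I'}-S_I\le \Gamma h|I'|/2\quad\text{on }I.\tag{2}$$

Real endpoints are allowed for convenience. If $\alpha,\beta\in\mathcal F$, a monotone scheme defined only for floating-point endpoints extends to all intervals by outward rounding. By (2), this adds only $O(u)$ to the excess, so our lower bounds also apply to such schemes, up to this term.

**The Problem.** Take $g(x)=x^2$ and $p=4$. The secants on $[11/8,13/8]$ and $[11/8,15/8]$ are $3x-143/64$ and $13x/4-165/64$. Both slopes belong to $\mathcal F$. With correctly rounded intercepts, both classes of [3] give $3x-2$ and $13x/4-5/2$. The estimator of the smaller interval is the weaker one at every point of that interval.

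**Lattice Lines.** A *$\tau$-line* is a linear function with both coefficients in $\tau\mathbb Z$. Our constructions produce $\tau$-lines for any small $\tau$, with coefficients smaller in magnitude than a fixed power $2^j$. Taking $\tau=2^ju$ puts these coefficients in $\mathcal F$. In the constructions we may assume that the claimed bound on the excess is small, since otherwise a constant estimator meets it after enlarging $C$.

The lower bounds need a converse. Call a closed axis-parallel square $\Omega$ in the triangle of intervals *regular* if neither coefficient of the secant vanishes on it.

**Lemma 1 (Regular Squares).** *For a regular square $\Omega$, there are constants $c,c_0\in(0,1]$ with the following property. If a linear function has coefficients in $\mathcal F$ that are within $c$ of those of a secant from $\Omega$, then it is a $\tau$-line for $\tau=c_0u$. Moreover, finitely many regular squares with disjoint interiors cover all but an arbitrarily small fraction of the intervals.*

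*Proof.* An element of $\mathcal F$ of magnitude at least $2^{-j}$ is a multiple of $2^{-j}u$. The first claim follows by compactness. The slope $m(l,r)$ is strictly monotone in $r$, and so is the intercept $g(l)-l\,m(l,r)$ when $l\ne0$. Their zero sets are thus relatively closed null sets, which gives the second claim. □

## 3 Monotone Schemes with One Estimator

A monotone scheme is obtained by rounding the bounds to a coarse grid and adding a margin that grows with the interval.

**Theorem 1 (A Monotone Estimator).** *There is a monotone scheme of size 1 with $\operatorname{exc}(I)\le C(u+|I|\sqrt u)$ for every $I$.*

*Proof.* Let $h=\sqrt\tau$ and $\nu=(|D|+1)\tau$. Let $\hat I=[ih,jh]$ be the smallest interval containing $I$ with $i,j\in\mathbb Z$. Round the slope of $S_{\hat I}$ to $\tau\mathbb Z$ and then choose the intercept in $\tau\mathbb Z$. This gives a $\tau$-line $P_I$, depending only on $\hat I$, with
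$$(j-i)\nu\le P_I-S_{\hat I}\le(j-i+1)\nu\quad\text{on }D.$$
Let $I\subseteq I'$. If $\hat I=\hat I'$, the two lines coincide. Otherwise $j-i$ increases by at least one, so $P_I\le P_{I'}$ on $I$. By (2), the excess is at most $\Gamma h(|I|+2h)/2+(|I|/h+3)\nu$. □

The total error $P_I-g$ remains $O(|I|^2+u)$. The loss shows near the endpoints, where the secant is exact, and the next theorem proves that it is unavoidable. The idea is that a tighter scheme would contain four estimators whose alternating sum is nonzero but too small to be a $\tau$-line.

**Theorem 2 (One Estimator Loses Half of the Precision).** *For every $\varepsilon>0$ there is $c>0$ such that every monotone scheme of size 1 has $\operatorname{exc}(I)>c\sqrt u$ on all but a fraction $\varepsilon$ of the intervals.*

*Proof.* By Lemma 1, it suffices to prove this within a fixed regular square $\Omega$. Let $W$ be its side and let $\tau=c_0u$. Write $P_{l,r}$ for the estimator of $[l,r]$.

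A subset of an $M\times M$ grid that does not contain the four corners of an axis-parallel rectangle has at most $M^{3/2}+M$ points [9]. Fix $M$ so that this number is less than $\varepsilon M^2/2$. Choose $h\in[c_1\sqrt u/2,c_1\sqrt u]$ with $W/(Mh)$ an integer, and put $\delta=c_2h$ and $\eta=\gamma/8$. The constants $c_1,c_2$ will be small.

Suppose that the set $G\subseteq\Omega$ where the excess is at most $\delta$ has relative area at least $\varepsilon$. By averaging, $G$ contains at least a fraction $\varepsilon$ of the $(W/h)^2$ points of some grid of spacing $h$ in $\Omega$. Divide this grid into $M\times M$ blocks.

On a grid line with $l$ fixed, $P_{l,r}(l)-g(l)$ is nondecreasing in $r$ and lies in $[0,\delta]$ on $G$. The blocks cut the line into $W/(Mh)$ segments. On at most $\delta/(\eta h^2)$ of them does this function vary by more than $\eta h^2$ over $G$. Delete these segments. Do the same on lines with $r$ fixed, using $P_{l,r}(r)-g(r)$. We have deleted at most a fraction $2M\delta/(\eta hW)\le\varepsilon/2$ of the grid. Hence some block retains four points of $G$ that form a rectangle $\{l,l'\}\times\{r,r'\}$ with $l<l'$ and $r<r'$.

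Put
$$E=P_{l,r'}-P_{l,r},\qquad E'=P_{l',r'}-P_{l',r},\qquad \Delta=E-E'.$$
Both $E(l)$ and $E'(l')$ lie in $[0,\eta h^2]$. The coefficients of the four estimators are within $C\delta$ of those of their secants. By (1), the slope $s$ of $E'$ therefore lies in $[\gamma h/4,\Gamma Mh]$. Consequently
$$\Delta(l)=E(l)-E'(l')+s(l'-l)\in[\gamma h^2/8,\ CM^2h^2].$$
Writing $\Delta=(P_{l,r'}-P_{l',r'})-(P_{l,r}-P_{l',r})$ gives $|\Delta(r)|\le CM^2h^2$ in the same way.

Since $r-l$ is bounded below on $\Omega$, both coefficients of $\Delta$ are smaller than $\tau$ in magnitude when $c_1$ is small. But $\Delta$ is a $\tau$-line by Lemma 1, and $\Delta(l)>0$. This is a contradiction. □

## 4 Monotone Schemes with Several Estimators

With several estimators, different lines can serve the two endpoints, and the argument above no longer applies. We first let one bound move and then combine two such constructions.

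### 4.1 Moving One Bound

The class-2 estimators of [3] rotate a line about an endpoint $y$ and then round its intercept. We rotate about fractions $a/q$ close to $y$. Adding $\tau(qx-a)$ to a $\tau$-line performs such a rotation with no rounding. Better fractions require larger changes of slope, so we use $k$ of them, arranged like the digits of a counter.

**Definition 4 (Approximable Points).** *Fix $k$. A point $y$ is $(\rho,N)$-approximable if there are reals $Q_1\le\dots\le Q_{k+1}=N$ with $Q_1\le\rho$, and fractions $x_i=a_i/q_i$, such that*
$$1\le q_i\le Q_i,\qquad |y-x_i|\le\rho/Q_{i+1}\quad(1\le i\le k),\qquad x_k\le y.$$

These points form a closed set, which grows with $\rho$.

**Lemma 2 (One Moving Bound).** *Let $\rho,N$ be positive integers and let $y$ be $(\rho,N)$-approximable. Let $v,s_0\in\mathbb R$. For $s\in[s_0,s_0+N\tau]$ there are functions $L_s$, each the minimum of $k$ $\tau$-lines with slopes in $[s,s+N\tau]$, such that for all $x\ge y$ the value $L_s(x)$ is nondecreasing in $s$ and*
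$$0\le L_s(x)-v-s(x-y)\le(7k+x-y)\rho\tau.$$

*Proof.* Let $P$ be a $\tau$-line with slope $\tau\lfloor s_0/\tau\rfloor$ and $P(y)\in[v,v+\tau]$. Put $n=\lfloor s/\tau\rfloor-\lfloor s_0/\tau\rfloor$, so that $0\le n\le N$. Divide $n$ by $q_k$, the remainder by $q_{k-1}$, and so on. Call the quotients $n_k,\dots,n_1$. Define
$$E_i(x)=\tau(q_ix-a_i),\qquad V_i=P+\sum_{j\ge i}n_jE_j+E_i+4(k-i+1)\rho\tau,\qquad L_s=\min_iV_i.$$
Both $n_iq_i$ and $q_i$ are at most $Q_{i+1}$, so
$$|n_iE_i(y)|\le\rho\tau,\qquad |E_i(y)|\le\rho\tau.\tag{3}$$
Hence $0\le V_i(y)-v\le7k\rho\tau$. The slope of $V_i$ lies in $(s,s+q_i\tau]$. Since $q_1\le\rho$, the bounds on $L_s$ follow.

We next show that a line is hidden to the left of its pivot:
$$V_i(x)\ge V_{i+1}(x)\qquad\text{if } i<k\text{ and }y\le x\le x_i.\tag{4}$$
Indeed, $V_i-V_{i+1}=(n_i+1)E_i-E_{i+1}+4\rho\tau$. By (3), we have $(n_i+1)E_i(x)\ge-2\rho\tau$ and $E_{i+1}(x)\le\rho\tau+\tau q_{i+1}(x_i-y)\le2\rho\tau$.

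Now increase $n$ by one, and mark the new lines with primes. If no quotient changes, there is nothing to prove. Otherwise, let $i$ be the largest index whose quotient changes. Then $n_i$ increases by one and all lower quotients become zero. For $x\ge y$, each new line is at least some old line:

- If $j>i$, then $V'_j=V_j$.
- If $j<i$, then $V'_j=V_i+E_j+4(i-j)\rho\tau\ge V_i$ by (3).
- If $x\ge x_i$, then $V'_i=V_i+E_i\ge V_i$. If $x<x_i$, then $i<k$ because $x_k\le y$, and (4) gives $V'_i\ge V'_{i+1}=V_{i+1}$.

Thus the minimum does not decrease. □

### 4.2 Choosing the Pivots

We use Dirichlet's theorem: for real $z$ and $Q\ge1$, there is a fraction $a/q$ with $1\le q\le Q$ and $|z-a/q|<1/(qQ)$.

**Lemma 3 (Existence of Pivots).** *Let $N\ge4$.*

*(a) Every point is $(\rho,N)$-approximable for $\rho=4N^{1/f_k}$.*

*(b) Let $\lambda\ge1$ and $\rho=2\lambda N^{1/d_k}$. The points that are not $(\rho,N)$-approximable have measure at most $2k/\lambda$ in each unit interval.*

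*Proof.* Put $z=y-\rho/(2N)$. It suffices to achieve $|z-x_i|\le\rho/(2Q_{i+1})$, since this implies both $|y-x_i|\le\rho/Q_{i+1}$ and $x_k\le y$.

(a) Let $Z=\rho/2$, so that $2\le Z\le N$. Start with $Q_0=1$ and $Q_1=Z$. Given $Q_i$, take $x_i$ from Dirichlet's theorem, and put $s_i=|z-x_i|$ and $Q_{i+1}=Z/s_i$. As soon as $Q_{i+1}\ge N$, including the case $s_i=0$, set it and all later $Q$'s to $N$ and repeat the fraction $x_i$. We must show that this happens for some $i\le k$.

Until then, $s_i<1/Q_i<s_{i-1}$ for $i\ge2$, so $x_i\ne x_{i-1}$. Therefore
$$\frac1{q_iq_{i-1}}\le 2s_{i-1}\le\frac2{q_{i-1}Q_{i-1}}.$$
This gives $q_i\ge Q_{i-1}/2$, which also holds for $i=1$. Hence $Q_{i+1}\ge Zq_iQ_i\ge(Z/2)Q_iQ_{i-1}$. By induction, $Q_i\ge(Z/2)^{F_{i+2}-1}$. For $i=k+1$, the right-hand side equals $N$.

(b) Let $Z=N^{1/d_k}$ and $Q_i=Z^{2^i-1}$, so that $Q_{i+1}=ZQ_i^2$ and $Q_{k+1}=N$. Take each $x_i$ from Dirichlet's theorem. If $q_i\ge Q_i/\lambda$, then $|z-x_i|\le\lambda/Q_i^2=\rho/(2Q_{i+1})$. Otherwise, $qz$ is within $1/Q_i$ of an integer for some positive $q<Q_i/\lambda$. For each $i$, such $z$ have measure at most $2/\lambda$ per unit interval. □

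### 4.3 Moving Both Bounds

Let $D'=[\alpha-1,\beta+1]$ and $N_w=\lceil\Gamma w/\tau\rceil+4$. A set is *$h$-separated* if its points are at least $h$ apart. We first treat intervals of comparable width.

**Lemma 4 (Two Moving Bounds).** *Let $w>0$, $\mu\ge0$, and let $\rho$ be a positive integer. Put $\nu=(7k+|D'|)\rho\tau$ and $h=32\nu/(\gamma w)$. Let $A,B\subseteq D'$ be $h$-separated, with all points of $A$ and of $-B$ being $(\rho,N_w)$-approximable. On the intervals $I=[l,r]$ with $l\in A$, $r\in B$ and $w\le r-l\le3w$, there is a monotone family of functions $U_I$, each the minimum of $2k$ $\tau$-lines, with*
$$\mu\le U_I-S_I\le\mu+4\nu\quad\text{on }I.$$

*Proof.* Let $\kappa=2\nu/w$. For fixed $l$, the slopes $m(l,r)$ range over an interval of length at most $\Gamma w\le N_w\tau$. Apply Lemma 2 with $y=l$, $v=g(l)+\mu$ and $s=m(l,r)+\kappa$, and call the result $L_I$. Construct $R_I$ in the same way at $r$, after the reflection $x\mapsto-x$. On $I$,
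$$0\le L_I-S_I-\mu-\kappa(x-l)\le\nu,\qquad 0\le R_I-S_I-\mu-\kappa(r-x)\le\nu.$$
Hence $U_I=\min(L_I,R_I)$ satisfies the stated bounds, and $U_I(x)=L_I(x)$ when $x-l\le w/4$.

Let $I=[l,r]$ and $I'=[l,r']$ with $r<r'$, and let $x\in I$. If $x-l\le w/4$, then
$$U_I(x)=L_I(x)\le L_{I'}(x)=U_{I'}(x).$$
Otherwise, (1) gives $S_{I'}(x)-S_I(x)\ge\gamma hw/8=4\nu$, and again $U_I(x)\le U_{I'}(x)$. Moving $l$ is symmetric. Every inclusion is obtained by one move of each kind, through an interval of intermediate width. □

**Theorem 3 (Monotone Schemes of Size $2k$).**

*(a) For every $k\ge1$, there is a monotone scheme of size $2k$ with*
$$\operatorname{exc}(I)\le Ck\min(f_k,p)\,u^{1-1/f_k}$$
*for every $I$, where $C$ does not depend on $k$.*

*(b) For fixed $k\ge1$ and $\varepsilon>0$, there is a monotone scheme of size $2k$ with $\operatorname{exc}(I)=O(u^{1-1/d_k})$ on all but a fraction $\varepsilon$ of the intervals.*

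*Proof.* Let $w$ range over the powers of two in $[\tau,|D'|]$. For each $w$ we shall choose an integer $\rho_w$. Let $\nu_w$ and $h_w$ be the corresponding quantities of Lemma 4, and put $\nu^*=\sum_w\nu_w$. As explained in Section 2, we may assume that $\nu^*\le1$.

Let $G^-$ be the closed set of $y\in D'$ that are $(\rho_w,N_w)$-approximable for all $w$. Define $G^+$ in the same way with $-y$ in place of $y$. We first construct a monotone scheme with excess $O(\nu^*)$ on the intervals $I=[l,r]$ with $l\in G^-$ and $r\in G^+$.

Let $w_0$ be the least power of two with $w_0^2\ge(1+64/\gamma)\nu^*$. Then $h_w\le w/2$ for $w\ge w_0$. If $|I|<w_0$, use the construction of Theorem 1 on $D'$. Since $\tau\le\nu^*$, its excess is at most a number $\mu_{w_0}=O(\nu^*)$. Define the further margins by
$$\mu_{2w}=\mu_w+(4+48\Gamma/\gamma)\nu_w.$$
They are all $O(\nu^*)$.

For $w\ge w_0$, select an $h_w$-separated set $A_w\subseteq G^-$ greedily from the left. Each point of $G^-$ then has a point of $A_w$ within distance $h_w$ to its left. Select $B_w\subseteq G^+$ from the right in the same way. If $w\le|I|<2w$, enlarge $I$ to the smallest interval with left endpoint in $A_w$ and right endpoint in $B_w$. Its width lies in $[w,3w]$. Give $I$ the estimators that Lemma 4 assigns to this interval, with $\mu=\mu_w$. By (2),
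$$\mu_w\le U_I-S_I\le\mu_{2w}\quad\text{on }I.$$

Within one class of widths, monotonicity follows from Lemma 4 or Theorem 1. If $I\subseteq I'$ and $I'$ belongs to a higher class $w'$, then
$$U_I\le S_I+\mu_{w'}\le S_{I'}+\mu_{w'}\le U_{I'}\quad\text{on }I.$$
The coefficients are bounded independently of $k$ and $\tau$, because $\kappa$, $N_w\tau$ and $\nu^*$ are. They therefore belong to $\mathcal F$ for a suitable $\tau=O(u)$.

For (a), take $\rho_w=\lceil4N_w^{1/f_k}\rceil$. Lemma 3 gives $G^-=G^+=D'$. Moreover $\nu^*\le Ck\tau\sum_w(w/\tau)^{1/f_k}$. This geometric sum has $O(p)$ terms and ratio $2^{1/f_k}$, which gives the bound.

For (b), take $\lambda_w=\lambda(|D'|/w)^{1/(2d_k)}$ and $\rho_w=\lceil2\lambda_wN_w^{1/d_k}\rceil$. Lemma 3 and two geometric sums give
$$|D'\setminus G^\pm|\le Ckd_k/\lambda,\qquad \nu^*\le Ckd_k\lambda\,u^{1-1/d_k}.$$
For a large constant $\lambda$, all but a fraction $\varepsilon$ of the intervals have $l\in G^-$ and $r\in G^+$. Also, $G^-$ then meets $[\alpha-1,\alpha]$ and $G^+$ meets $[\beta,\beta+1]$. Give every other interval the estimators of the smallest enclosing interval with left endpoint in $G^-$ and right endpoint in $G^+$. This preserves safety and monotonicity. □

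## 5 Tightness of Monotone Schemes

This section shows that any tight monotone scheme must use lines at many different scales of slope, as the counter does.

### 5.1 Counting the Estimators

Fix a regular square $\Omega_0$ and let $\tau=c_0u$ be as in Lemma 1. Let $w>0$ be the least width of an interval in $\Omega_0$. Constants may depend on $\Omega_0$ but not on $k$, and $\lambda$ always exceeds a sufficiently large constant.

An estimator $P$ of $I=[l,r]$ is *active* at $x$ if $P(x)=U_I(x)$. Its *tilt* is its slope minus $m(l,r)$. Suppose that $\operatorname{exc}(I)\le\delta$ and that $P$ is active at $x\in(l,r)$. Then $P-S_I$ is at most $\delta$ at $x$ and nonnegative at both endpoints, so
$$-\frac{\delta}{r-x}\le\operatorname{tilt}(P)\le\frac{\delta}{x-l}.\tag{5}$$

**Lemma 5 (Small Tilts Are Rare Near an Endpoint).** *Consider a monotone scheme. Let $\{l\}\times J\subseteq\Omega_0$, where $J$ is an interval of length $W$. Suppose that*
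$$0<t\le w/2,\qquad 0<\delta\le X\le W/\lambda,\qquad\delta\le tW,$$
*and that no fraction with denominator at most $\lambda X/\tau$ lies within $\lambda t$ of $\xi=l+t$. Let $B$ be the set of $r\in J$ such that $[l,r]$ has excess at most $\delta$ and has an estimator active at $\xi$ with tilt in $[-X,X]$. Then $|B|\le CW/\lambda$.*

*Proof.* Let $r_1<\dots<r_n$ be a maximal $(6X/\gamma)$-separated subset of $B$, so that $|B|\le CXn$. Let $P_j$ be an estimator that witnesses $r_j\in B$. Its coefficients are within $CX\le C/\lambda$ of those of the secant, so it is a $\tau$-line. Write
$$\Delta_j(x)=P_{j+1}(x)-P_j(x)=\tau(q_jx-a_j).$$
By (1), each slope $\tau q_j$ is at least $3X-2X=X$, and these slopes sum to at most $CW$. By monotonicity, each value $\Delta_j(\xi)$ is nonnegative. These values sum to at most $\delta+\Gamma Wt/2\le CWt$.

For each $j$, either $\tau q_j>\lambda X$, or the hypothesis on fractions gives
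$$\Delta_j(\xi)=\tau q_j\,|\xi-a_j/q_j|\ge\lambda Xt.$$
Each alternative occurs at most $CW/(\lambda X)$ times. Hence $|B|\le CX+CW/\lambda\le CW/\lambda$. □

**Lemma 6 (Many Estimators Are Needed).** *Let $\Omega\subseteq\Omega_0$ be a square of side $W$. Suppose that*
$$X_1\ge\lambda\delta>0,\qquad X_{i+1}\ge\lambda X_i\quad(1\le i\le k),\qquad X_{k+1}\le W,$$
*and put $t_i=\delta/X_{i+1}$. Call a point remote if, for every $i\le k$, no fraction with denominator at most $\lambda X_i/\tau$ lies within $2\lambda t_i$ of it. In a monotone scheme of size $2k$, the intervals with two remote endpoints and excess at most $\delta$ occupy at most a fraction $Ck/\lambda$ of $\Omega$.*

*Proof.* Apply Lemma 5 with $X=X_i$ and $t=t_i$ for every remote $l$, and apply its mirror image for every remote $r$. By Fubini's theorem, the $2k$ exceptional sets together occupy at most a fraction $Ck/\lambda$ of $\Omega$.

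Suppose that an interval outside these sets has remote endpoints and excess at most $\delta$. By (5), an estimator active at $l+t_i$ has tilt in $[-2\delta/w,X_{i+1}]$. Since $2\delta/w\le X_1$ and the tilt is not in $[-X_i,X_i]$, it lies in $(X_i,X_{i+1}]$. Likewise, an estimator active at $r-t_i$ has tilt in $[-X_{i+1},-X_i)$. An estimator active at the midpoint has tilt in $[-X_1,X_1]$. These $2k+1$ ranges are disjoint, which contradicts the size of the scheme. □

### 5.2 Most Intervals

**Theorem 4 (Lower Bound for Most Intervals).** *For every $\varepsilon>0$ there is $C$ with the following property. If $k\ge1$, $\rho\ge1$ and $(Ck^4\rho)^{d_k}\le1/u$, then every monotone scheme of size $2k$ has $\operatorname{exc}(I)>\rho u$ on all but a fraction $\varepsilon$ of the intervals.*

*Proof.* By Lemma 1, it suffices to work in $\Omega=\Omega_0$. Let $\lambda$ be a large constant multiple of $k$, and put
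$$\delta=\rho u,\qquad Z=\lambda^4\delta/\tau,\qquad X_i=\tau Y_i.\tag{6}$$
Note that $Z\ge\lambda^4$. Take $Y_1=Z$ and $Y_{i+1}=ZY_i^2$. Then $Y_{k+1}=Z^{d_k}$, so the hypotheses of Lemma 6 hold when $C$ is large.

Here $t_i=1/(\lambda^4Y_i^2)$. There are $O(\lambda^2Y_i^2)$ fractions with denominator at most $\lambda Y_i$ within distance 1 of $D$, and each excludes an interval of length $4\lambda t_i$. The points of $D$ that are not remote thus have measure $O(k/\lambda)$. By Lemma 6, the excess is at most $\delta$ on only a fraction $O(k/\lambda)$ of $\Omega_0$. □

For fixed $k$ and large $p$, we may take $\rho=u^{-1/d_k}/(Ck^4)$. Theorem 3(b) is therefore optimal up to a constant factor.

### 5.3 The Worst Case

Suitably chosen endpoints are remote at more closely spaced scales. We construct them by continued fractions, using two standard facts [8]. Consecutive denominators of convergents satisfy $q_{i+1}=aq_i+q_{i-1}$, where the partial quotient $a\ge1$ may be chosen freely. The convergent $x_i$ of an irrational $y$ satisfies
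$$\frac1{2q_iq_{i+1}}<|y-x_i|<\frac1{q_iq_{i+1}}.\tag{7}$$

**Theorem 5 (Lower Bound in the Worst Case).** *There is $C$ with the following property. If $k\ge1$, $\rho\ge1$ and $(Ck^4\rho)^{2f_k}\le1/u$, then every monotone scheme of size $2k$ has $\operatorname{exc}(I)>\rho u$ for some $I$.*

*Proof.* Keep $\lambda$ and (6), but take $Y_0=1$, $Y_1=Z$ and $Y_{i+1}=ZY_iY_{i-1}$. Then
$$Y_{k+1}=Z^{f_k},\qquad t_i=\frac1{\lambda^4Y_iY_{i-1}}.$$
Put $W=t_k$. For large $C$ we have $\tau Y_{k+1}^2\le1$. Since $\delta\ge\tau$, this gives $X_{k+1}\le\delta/X_{k+1}=W$. By Lemma 6, it now suffices to find an interval of length $W$, consisting of remote points, in each side of $\Omega_0$.

Fix a rational number in the interior of a side, and call its denominator $q_1$. We may assume that $q_1\le4\lambda$. Extend its continued fraction so that the next $k$ denominators satisfy
$$2\lambda Y_i\le q_{i+1}\le4\lambda Y_i\qquad(1\le i\le k).$$
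This is possible because $2q_i\le8\lambda Y_{i-1}\le2\lambda Y_i$. Continue with partial quotients equal to 1, and let $y$ be the resulting irrational number. It is within $1/\lambda$ of the chosen rational, and $W\le1/\lambda$, so $[y,y+W]$ lies in the side.

Consider a fraction with denominator at most $\lambda Y_i\le q_{i+1}/2$. It either equals the convergent $x_i$ or is at least $2/(q_iq_{i+1})$ away from it. In both cases, (7) shows that its distance from $y$ is at least
$$\frac1{2q_iq_{i+1}}\ge\frac1{32\lambda^2Y_iY_{i-1}}=\frac{\lambda^2t_i}{32}>(2\lambda+1)t_i.$$
Since $W\le t_i$, every point of $[y,y+W]$ is remote. □

Theorems 3(a) and 5 give the third contribution of the introduction. They also determine how many estimators are needed to lose only a logarithmic number of bits.

**Corollary 1 (Size Needed for Nearly Full Precision).** *Fix $a\ge2$. As $p\to\infty$, the least size of a monotone scheme with excess at most $p^au$ on every interval is $2\log_\varphi p+O(\log\log p)$.*

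*Proof.* We have $f_k=\Theta(\varphi^k)$. For the least $k$ with $f_k\ge p$, Theorem 3(a) gives excess $O(u\,p\log p)$, which is below $p^au$ for large $p$.

Conversely, let a scheme of size $K$ meet the bound, and put $k=\lceil K/2\rceil$. We may assume that $k\le p$. Theorem 5 gives $(Ck^4p^a)^{2f_k}>2^p$. Hence $f_k\ge cp/\log p$, and $k\ge\log_\varphi p-O(\log\log p)$. □

## 6 Separable Multivariate Functions

Let $g=g_1(x_1)+\dots+g_n(x_n)$, where $n$ is fixed and each $g_i$ satisfies the assumptions of Section 2. Schemes now assign safe hyperplanes to boxes, and the excess is measured from the sum of the secants. The additional coefficients do not remove the loss.

**Theorem 6 (One Monotone Hyperplane).** *For such $g$, the least worst-case excess of a monotone scheme of size 1 is $\Theta(\sqrt u)$.*

*Proof.* For the upper bound, add the $\tau$-lines of Theorem 1, using a common $\tau=O(u)$ that is large enough for the coefficients of the sum to lie in $\mathcal F$.

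For the lower bound, fix intervals $I_2,\dots,I_n$ with nonzero secant slopes. Choose a square $\Omega$ of intervals for $x_1$ on which no coefficient of the sum of the secants vanishes. Suppose that the excess is always at most $\delta$, with $h$ and $\delta$ as in Theorem 2. As in Lemma 1, the hyperplanes $H_{l,r}$ for $(l,r)\in\Omega$ have coefficients in $c_0u\mathbb Z$.

For each vertex $v$ of $I_2\times\dots\times I_n$, the functions $H_{l,r}(\cdot,v)-\sum_{i\ge2}g_i(v_i)$ form a monotone family of real linear overestimators of $g_1$ with excess at most $\delta$. Perform the deletions in the proof of Theorem 2 for all $2^{n-1}$ families, reducing $c_2$ accordingly. A surviving rectangle gives an alternating sum $\Delta$ of four hyperplanes with
$$0<\Delta(l,v)\le Ch^2,\qquad|\Delta(r,v)|\le Ch^2$$
for every $v$. All coefficients of $\Delta$ are therefore $O(h^2)$. For small $c_1$ they must vanish, which contradicts $\Delta(l,v)>0$. □

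## 7 Conclusion

Safe secants of $C^2$ functions with positive second derivative can be made monotone, but not at working precision with a fixed number of inequalities. One estimator loses half of the bits. On most intervals, two estimators lose a third of them, four lose a seventh, and each further pair roughly halves the loss. About $2\log_\varphi p$ estimators are necessary and sufficient to keep the excess below $p^2u$ everywhere.

The lower bounds depend only on the format of the coefficients, so computing them more accurately does not help. They do not cover solvers that choose estimators from the search history, add variables, or rescale the inequalities $y\le mx+b$. The constructions are asymptotic, and we have neither optimized their constants nor tested them numerically. The exact worst-case exponent remains open for each size $K\ge2$, as does the exponent on most intervals for odd $K\ge3$.
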